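# AVERAGED IPFP WITH m INCONSISTENT SOFT EVIDENCES: THE WORST-CASE APPROXIMATION FACTOR IN I-DIVERGENCE IS Θ(m³)

Claude

*Autonomous unpublished manuscript*

This paper studies how good a compromise is obtained by running the iterative proportional fitting procedure (IPFP) on $m\ge 2$ inconsistent soft evidences and averaging its iterates. The variables are finite, every IPFP step is assumed to be well defined, and the benchmark is the best distribution dominated by the prior. We prove that, in the long run, the sum of I-divergences from the evidences to the average is at most $2m^3$ times the optimum. The factor does not depend on the network, the evidences or their order, and the order $m^3$ is attained. The proof rests on a sharp inequality: in squared Hellinger distance, the long-run mean movement of IPFP per sweep is at most $2m$ times the inconsistency of the evidences. In total variation there is no finite factor for $m\ge3$, but a square-root bound holds, and its exponent is optimal. A relaxed procedure with random order achieves the factor 12, in expectation and in squared Hellinger distance.

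*Keywords*: Bayesian networks; soft evidence; inconsistent constraints; iterative proportional fitting; approximation factor.

## 1. Introduction

This paper is concerned with belief update by soft evidences that contradict each other. A *soft evidence* prescribes the distribution of some variables. IPFP absorbs several such evidences by applying Jeffrey's rule to each of them in turn. It converges if some distribution dominated by the prior satisfies them all (Ref. 5). Otherwise each step undoes part of the work of the others, and a compromise has to be chosen.

The most obvious compromise is the average of the distributions that IPFP visits. Peng, Zhang and Pan mention it in Sec. 5 of Ref. 10 and set it aside for three reasons: it depends on the order of the evidences, little is known about its quality, and it seems to require full joint distributions. They turn to methods designed for inconsistency. These are their algorithm SMOOTH and Vomlel's GEMA (Ref. 14), which minimizes a weighted sum of I-divergences called the *I-aggregate*.

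We ask how much is lost by plain averaging. *Is the average within a bounded factor of the best compromise, or can a slight inconsistency throw IPFP arbitrarily far off?* The second outcome is plausible, since IPFP divides by marginal probabilities that may be arbitrarily small.

Earlier work treats two evidences thoroughly. Gietl and Reffel (Ref. 7) proved that the even and the odd iterates converge. The two limits are described in Refs. 2 and 3, and the $L_1$-error is analyzed in Ref. 11. These results are specific to two marginals. For Euclidean projections, Baillon, Combettes and Cominetti (Ref. 1) showed that the cycles of three or more sets have no variational characterization in general. Needell (Ref. 8) bounded the effect of noise on randomized projections onto hyperplanes in terms of a condition number. We know of no earlier approximation factor for IPFP with three or more inconsistent evidences.

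Our results are the following. (1) The long-run movement of IPFP per sweep is at most $2m$ times the inconsistency, both measured in squared Hellinger distance, and $2m$ is the best constant for every $m\ge2$. (2) In the long run the average approximates the least equally weighted I-aggregate within the factor $2m^3$, and the order $m^3$ is optimal. (3) Its error in total variation is bounded by a multiple of the square root of the optimal error. For $m\ge3$ no larger exponent is possible. (4) Half steps taken in random order give the factor 12 in expected squared Hellinger distance. In each case the optimum is over distributions dominated by the prior. The upper bounds do not assume that IPFP approaches a cycle.

Section 2 fixes the notation. Section 3 bounds the steps of IPFP. Section 4 analyzes the average and explains how to use it in a Bayesian network (BN). Section 5 treats the relaxed procedure, and Sec. 6 concludes. Proofs of the theorems are collected in the Appendix.

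## 2. Preliminaries

Let $X$ be a finite set of variables, each with finitely many states, and let $Q_0$ be the prior on $X$. The evidences are distributions $R_1,\dots,R_m$ on subsets $Y^1,\dots,Y^m$ of $X$, where $m\ge2$. We write $y^j$ for the restriction of an instantiation $x$ to $Y^j$, and $Q^j$ for the marginal of $Q$ on $Y^j$. The notation $S\ll Q$ ($S$ is *dominated* by $Q$) means that $S$ vanishes wherever $Q$ does. Logarithms are natural, and $\log^+z=\log\max(1,z)$.

### 2.1. *Distances and aggregates*

**Definition 1.** The *I-divergence*, *total variation*, *squared Hellinger distance* and *chi-square divergence* are

$$I(P\|Q)=\sum P\log\frac PQ,\qquad \delta(P,Q)=\sum|P-Q|,$$

$$h(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad \chi^2(P\|Q)=\sum\frac{(P-Q)^2}{Q}.$$

All four are jointly convex, and none increases under marginalization. We use the standard inequalities (see Ref. 6)

$$h\le I\le\chi^2,\qquad \delta^2/4\le h\le\delta,\qquad \delta^2\le\chi^2. \tag{1}$$

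**Definition 2.** For any of these functions $d$, the *$d$-aggregate* of $Q$ and the *$d$-inconsistency* of the evidences are

$$\Psi_d(Q)=\sum_{j=1}^m d(R_j,Q^j),\qquad \Psi_d^*=\min_{S\ll Q_0}\Psi_d(S).$$

Thus $\Psi_I/m$ is GEMA's objective with equal weights. The condition $S\ll Q_0$ says that impossible states stay impossible. It is no restriction when the prior is positive.

### 2.2. *IPFP and its average*

**Definition 3.** For $k\ge1$ and $j=1+(k-1)\bmod m$, IPFP sets

$$Q_k(x)=Q_{k-1}(x)\,\frac{R_j(y^j)}{Q_{k-1}^j(y^j)}, \tag{2}$$

with $0/0=0$. A *sweep* is one pass through the $m$ evidences. After $T$ sweeps, the *average* and the *movement per sweep* are

$$\bar Q_T=\frac1{mT}\sum_{k=1}^{mT}Q_k,\qquad L_T=\frac1T\sum_{k=1}^{mT}h(Q_{k-1},Q_k).$$

As in Ref. 10, we assume that IPFP is *well defined*, that is, $R_j\ll Q^j_{k-1}$ at every step. This holds, for instance, when each $R_j$ has the same support as $Q_0^j$. From (2),

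$$Q_k^j=R_j,\qquad h(Q_{k-1},Q_k)=h(R_j,Q_{k-1}^j). \tag{3}$$

If IPFP approaches a cycle of $m$ distributions, then $\bar Q_T$ tends to their average, which is the compromise described in Ref. 10.

## 3. Step Lengths of IPFP

The classical analysis of IPFP shows that $I(S\|Q_k)$ decreases when $S$ satisfies every evidence. If $S$ satisfies them only approximately, its errors are multiplied by the unbounded quantities $\log(R_j/Q^j_{k-1})$. The following bound avoids them.

**Theorem 1.** *Suppose IPFP is well defined. For every $T\ge1$ and every $S\ll Q_0$,*

$$L_T\le 2m\,\Psi_h(S)+\frac{m\,\bigl(I(S\|Q_0)+\log2\bigr)}{2T}. \tag{4}$$

*Hence $\limsup_T L_T\le 2m\,\Psi_h^*$. For every $m\ge2$ the constant $2m$ is optimal, even for positive priors and positive evidences.*

The idea of the proof is that no probability can grow geometrically forever. This constrains, at each state, the product of the $m$ geometric means of the factors in (2). An elementary inequality turns the constraint on a product into a constraint on a sum of bounded functions. That sum can be integrated against any $S$.

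The next example establishes optimality.

**Example 1.** Let $X=(X_2,\dots,X_m)$ be binary fault indicators. The first evidence, on $Y^1=X$, says that the faults are independent and each has probability $\eta>0$. For $j\ge2$, evidence $j$ says that $X_j=1$ has probability $\varepsilon$. Under $Q_0$ the faults are independent with probability $\varepsilon$.

Step 1 produces $R_1$, and each later step resets one fault probability to $\varepsilon$. Hence $Q_m=Q_0$. As $\eta\to0$,

$$L_T\to 2-2(1-\varepsilon)^{(m-1)/2}+(m-1)\bigl(2-2\sqrt{1-\varepsilon}\bigr)=2(m-1)\varepsilon+O(\varepsilon^2).$$

Let $S$ give probability $\sigma=\varepsilon(m-1)^2/m^2$ to all faults occurring together, and $1-\sigma$ to none occurring. Then

$$\Psi_h(S)\to\sigma+(m-1)(\sqrt\varepsilon-\sqrt\sigma)^2+O(\varepsilon^2)=\frac{m-1}{m}\,\varepsilon+O(\varepsilon^2).$$

The ratio of the two limits tends to $2m$ as $\varepsilon\to0$.

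## 4. Quality of the Average

### 4.1. *Upper bounds*

**Theorem 2.** *Suppose IPFP is well defined. For every $T\ge1$ and every $S\ll Q_0$,*

$$\Psi_I(\bar Q_T)\le\Psi_{\chi^2}(\bar Q_T)\le m^2L_T\le 2m^3\,\Psi_h(S)+\frac{m^3\bigl(I(S\|Q_0)+\log 2\bigr)}{2T}. \tag{5}$$

*Consequently,*

$$\limsup_T\Psi_d(\bar Q_T)\le 2m^3\,\Psi_d^*\qquad (d=h,\ I), \tag{6}$$

$$\limsup_T\Psi_\delta(\bar Q_T)\le m^2\sqrt{2\Psi_\delta^*}. \tag{7}$$

The constants in (6) and (7) involve neither the number of states nor the smallest probability in the data. The average may change with the order of the evidences, but the guarantee holds for every order.

### 4.2. *Lower bounds*

The factor $2m^3$ is the product of $2m$ from Theorem 1 and $m^2$ from the accumulation of steps within a sweep. A loss of order $m^2$ is familiar from cyclic methods for quadratic problems (Ref. 12). We show that both losses can occur in the same instance.

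Our examples are built by choosing the cycle first.

**Construction 1.** Take a finite set $\Omega$, positive weights $w_0$ on it, and positive functions $f_1,\dots,f_m$ on $\Omega$ whose product is identically 1. Put $w_j=w_{j-1}f_j$, and let $Q_j$ be $w_j$ normalized. Form a BN with a root $X_0$ distributed as $Q_0$ and deterministic children $X_j=f_j(X_0)$. The distributions dominated by this prior correspond to the distributions on $\Omega$. Let $R_j$ be the distribution of $X_j$ under $Q_j$.

The ratio $Q_j/Q_{j-1}$ is a function of $X_j$, so it equals $R_j/Q_{j-1}^j$. Therefore IPFP runs periodically through $Q_1,\dots,Q_m=Q_0$, and $\bar Q_T$ does not depend on $T$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large $m$, some instance of Construction 1 admits a distribution $S\ll Q_0$ that satisfies $R_1,\dots,R_{m-1}$ exactly, and*

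$$\Psi_d(S)\le C/m^2,\qquad \Psi_d(\bar Q_T)\ge c\,m\qquad(d=h,\ I,\ \delta).$$

In this instance, changing one evidence by $O(m^{-2})$ restores consistency. Yet the average misses a fixed fraction of all the evidences by a fixed amount. So the orders $m^3$ in (6) and $m^2$ in (7) are optimal.

The square root in (7) is also necessary, already for three evidences.

**Theorem 4.** *For every $m\ge3$ there are instances of Construction 1 with arbitrarily small $\Psi^*_\delta>0$ such that*

$$\Psi_\delta(\bar Q_T)\ge\frac{\sqrt{\Psi_\delta^*}}{10m}.$$

*In particular, for $m\ge3$ the average has no finite approximation factor in total variation.*

### 4.3. *Belief update in a BN*

No joint table is needed to use $\bar Q_T$. A step of (2) amounts to entering a virtual evidence with likelihoods $R_j/Q^j_{k-1}$ (Ref. 4). This is how algorithm BN-IPFP-1 of Ref. 10 works. The probability of an event under $\bar Q_T$ is the mean of its probabilities under $Q_1,\dots,Q_{mT}$. It therefore suffices to run BN-IPFP-1 and keep running means of the beliefs of interest.

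By (3), the same run yields $L_T$ without further inference. Inequalities (4) and (5) then bracket the unknown inconsistency:

$$\frac{L_T}{2m}-\frac{\log(2/q_{\min})}{4T}\le\Psi_h^*\le m^2L_T,$$

where $q_{\min}$ is the least positive value of $Q_0$.

## 5. Relaxation and Random Order

For the Hellinger aggregate, a small change to the procedure removes the dependence of the factor on $m$. We use the relaxed step of Ref. 13, called SR-IPFP in Ref. 10, with constant weight $1/2$. The evidences are drawn at random.

**Algorithm (randomized SR-IPFP).**

1. For $k=1,\dots,n$, draw $j=j_k$ uniformly from $\{1,\dots,m\}$, independently of the past, and set
$$Q_k(x)=Q_{k-1}(x)\cdot\frac12\left(1+\frac{R_j(y^j)}{Q^j_{k-1}(y^j)}\right).$$
2. Return $\tilde Q_n=(Q_0+\dots+Q_{n-1})/n$.

Each step is again one virtual evidence. A similar damping is used in online prediction under the name Soft-Bayes (Ref. 9).

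**Theorem 5.** *Suppose $R_j\ll Q_0^j$ for all $j$. For every $n\ge1$ and every $S\ll Q_0$,*

$$\mathbb E\,\Psi_h(\tilde Q_n)\le 12\,\Psi_h(S)+\frac{6m\,I(S\|Q_0)}{n}.$$

## 6. Conclusions

We have determined how well the average of a well-defined IPFP sequence reconciles inconsistent soft evidences in the long run. Relative to the best distribution dominated by the prior, its worst-case factor for the equally weighted I-aggregate is $\Theta(m^3)$. In total variation it obeys a square-root law, whose exponent is optimal for every $m\ge3$. Averaging is thus reliable for a few nearly consistent evidences, however large the network. It can fail when there are many evidences, and then the randomized procedure has a better guarantee in Hellinger distance.

Some finer questions remain. The constant $2m$ of Theorem 1 is exact, but we have not found the best leading constant in (6) or the best constant in Theorem 5. The examples of Theorems 3 and 4 use deterministic nodes, and we do not know whether the same lower bounds hold for positive priors.

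## Appendix

We use the variational bound for the Hellinger distance. For $r,s\ge0$ and $t>0$, the inequality $2\sqrt{rs}\le r/t+st$ gives

$$(\sqrt r-\sqrt s)^2\ge r(1-1/t)+s(1-t). \tag{A-1}$$

In the next lemma, the case $\prod s_j=1$ is a well-known olympiad inequality, usually attributed to a 1999 Romanian selection test. We include its proof.

**Lemma 1.** *For $m\ge2$ and $s_1,\dots,s_m>0$,*

$$\sum_{j=1}^m\frac m{m-1+s_j}\le m+\frac12\log^+\frac1{s_1\cdots s_m}.$$

*Proof.* Suppose first that $\prod s_j\ge1$, and put $v_j=s_j/(m-1+s_j)$. The left side equals $m(m-\sum v_j)/(m-1)$. If it exceeded $m$, we would have $\sum v_j<1$, and so

$$1-v_j>\sum_{i\ne j}v_i\ge(m-1)\prod_{i\neq j}v_i^{1/(m-1)}.$$

Multiplying over $j$ gives $\prod(1-v_j)>(m-1)^m\prod v_j$. Since $s_j=(m-1)v_j/(1-v_j)$, this says $\prod s_j<1$, a contradiction.

Now let $\prod s_j=e^{-u}$ with $u>0$. The first case applies once $s_1$ is replaced by $s_1e^u$. The derivative of $\lambda\mapsto m/(m-1+e^\lambda)$ has absolute value at most $m/(4(m-1))\le1/2$. The replacement therefore changes the sum by at most $u/2$. □

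**Proof of Theorem 1.**

For $0\le l<T$, let $q_{j,l}=Q^j_{lm+j-1}$ be the marginal just before evidence $j$ is used in sweep $l$. When $R_j(y)>0$, all $q_{j,l}(y)$ are positive, and we define

$$s_j(y)=\prod_{l=0}^{T-1}\left(\frac{q_{j,l}(y)}{R_j(y)}\right)^{1/(2T)},\qquad t_j(y)=\frac m{m-1+s_j(y)}.$$

When $R_j(y)=0$, put $t_j(y)=0$. We claim that, whenever $Q_0(x)>0$,

$$\sum_j t_j(y^j)\le m+\frac1{4T}\log^+\frac{Q_{mT}(x)}{Q_0(x)}. \tag{A-2}$$

If some $R_j(y^j)$ is zero, there are at most $m-1$ nonzero terms, each at most $m/(m-1)$, and (A-2) follows. Otherwise (2) gives $Q_{mT}(x)/Q_0(x)=\prod_j s_j(y^j)^{-2T}$, and (A-2) is Lemma 1.

Apply (A-1) with $t=t_j(y)$ at each $y$ with $R_j(y)>0$, noting that $1-1/t_j=(1-s_j)/m$. At any other $y$, the term of $h(R_j,S^j)$ equals $S^j(y)(1-t_j(y))$. Hence

$$h(R_j,S^j)\ge\frac1m\Bigl(1-\sum_{R_j(y)>0}R_j(y)s_j(y)\Bigr)+\sum_yS^j(y)\bigl(1-t_j(y)\bigr).$$

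The number $R_j(y)s_j(y)$ is the geometric mean over $l$ of $\sqrt{R_j(y)q_{j,l}(y)}$. Bounding it by the arithmetic mean gives

$$1-\sum_{R_j(y)>0}R_j(y)s_j(y)\ge\frac1{2T}\sum_l h(R_j,q_{j,l}).$$

Summing over $j$ and using (3), (A-2) and $S\ll Q_0$, we obtain

$$\Psi_h(S)\ge\frac{L_T}{2m}-\frac1{4T}\sum_{S(x)>0}S(x)\log^+\frac{Q_{mT}(x)}{Q_0(x)}.$$

The last sum equals

$$I(S\|Q_0)+\sum_{S(x)>0}S(x)\log\frac{\max\{Q_0(x),Q_{mT}(x)\}}{S(x)},$$

which is at most $I(S\|Q_0)+\log2$ by Jensen's inequality. This proves (4). Optimality was shown in Example 1. □

**Proof of Theorem 2.**

Let $P_j=\frac1T\sum_{l=0}^{T-1}Q_{lm+j}$. By (3), its marginal on $Y^j$ is $R_j$. Telescoping within each sweep gives

$$P_j-\bar Q_T=\frac1T\sum_{l=0}^{T-1}\sum_{i=2}^m c_{ji}\,(Q_{lm+i}-Q_{lm+i-1}),\qquad c_{ji}=\mathbf 1[i\le j]-\frac{m-i+1}m.$$

For each $i$ we have $\sum_j c_{ji}^2=(i-1)(m-i+1)/m\le m/4$.

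Fix $x$ and put $a_k=\sqrt{Q_k(x)}$. Then $Q_k(x)-Q_{k-1}(x)=(a_k-a_{k-1})(a_k+a_{k-1})$, and

$$\sum_{k=2}^{mT}(a_k+a_{k-1})^2\le4\sum_{k=1}^{mT}a_k^2=4mT\,\bar Q_T(x).$$

By the Cauchy–Schwarz inequality,

$$\bigl(P_j(x)-\bar Q_T(x)\bigr)^2\le\frac{4m}{T}\,\bar Q_T(x)\sum_{l,i}c_{ji}^2\,(a_{lm+i}-a_{lm+i-1})^2.$$

Since $P_j\ll\bar Q_T$, we may divide by $\bar Q_T(x)$ and sum over its support. This yields

$$\chi^2(R_j\|\bar Q_T^j)\le\chi^2(P_j\|\bar Q_T)\le\frac{4m}T\sum_{l,i}c_{ji}^2\,h(Q_{lm+i-1},Q_{lm+i}).$$

Summing over $j$ gives $\Psi_{\chi^2}(\bar Q_T)\le m^2L_T$. The rest of (5) follows from (1) and (4).

Inequality (6) follows from (5) and $h\le I$. For (7), use $\Psi_\delta^2\le m\Psi_{\chi^2}$ and $\Psi_h^*\le\Psi_\delta^*$, both of which follow from (1). □

**A convention for the next two proofs.**

Some states receive a small initial weight $\mu>0$. We fix all other parameters, compute $R_j$ and $\bar Q_T$ at $\mu=0$, and choose a distribution $S$ on $\Omega$ that does not depend on $\mu$. Both $R_j$ and $\bar Q_T$ are continuous in $\mu\ge0$. The functions $h$ and $\delta$ are continuous, and $I(R_j\|S^j)$ is continuous in $R_j$ when $S^j$ is positive. Our estimates therefore persist, with arbitrarily small changes, for small $\mu>0$. For such $\mu$ we have $S\ll Q_0$.

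**Proof of Theorem 3.**

(1) *The instance.* Write $m=2n+r+1$ with $n=\lfloor(m-1)/4\rfloor$, so that $2n\le r\le2n+3$. Put

$$\rho=2^{1/n},\qquad A=\frac{\rho-1}{\rho+1}=\Theta(n^{-1}),\qquad a=A/r=\Theta(n^{-2}).$$

Let $\Omega$ consist of the circle $\mathbb Z_{2n}$ and further states $z_1,\dots,z_r,p,u,g$. Denote by $|\theta|$ the cyclic distance from $\theta$ to 0, and by $H_j$ the half circle $\{j,\dots,j+n-1\}$. On the circle let $w_0(\theta)=\rho^{-|\theta|}/N$, where $N$ makes these weights sum to 1. Let $w_0(z_i)=a$ and $w_0(p)=w_0(u)=w_0(g)=\mu$. The factors are listed in Table 1.

Table 1. Factors for Theorem 3. Unlisted values equal 1.

| Step | Values of the factor |
|---|---|
| $j$, for $1\le j\le 2n$ | $\rho$ on $H_j\cup\{p\}$; $\rho^{-1}$ on $\mathbb Z_{2n}\setminus H_j$ |
| $2n+i$, for $1\le i\le r$ | $4$ on $\{z_i,g\}$ |
| $m$ | $1/4$ on $\{z_1,\dots,z_r,p\}$; $4^{-r}$ on $\{g\}$ |

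Each point of the circle lies in exactly $n$ half circles, and $\rho^{2n}=4$. Hence $\prod f_j=1$.

(2) *The evidences at $\mu=0$.* The difference $|\theta-j+1|-|\theta-j|$ is $1$ on $H_j$ and $-1$ on its complement. So $w_j(\theta)=\rho^{-|\theta-j|}/N$ for $j\le2n$, and the first $2n$ steps rotate the weights once around the circle. Under $w_j$, the half circle $H_j$ and its complement have weights in the ratio $\rho:1$. These weights are $(1+A)/2$ and $(1-A)/2$.

Put $Z_i=1+A+3ia$. The total weight is $Z_0$ after steps $1,\dots,2n$ and $m$, and it is $Z_i$ after step $2n+i$. The evidences are as follows.

- For $j\le 2n$, $R_j$ gives $H_j\cup\{p\}$, the other half circle, and the remaining states the probabilities $1/2$, $(1-A)/(2Z_0)$ and $A/Z_0$.
- $R_{2n+i}$ gives $\{z_i,g\}$ the probability $b_i=4a/Z_i$.
- $R_m$ gives $\{z_1,\dots,z_r,p\}$, $\mathbb Z_{2n}\cup\{u\}$ and $\{g\}$ the probabilities $A/Z_0$, $1/Z_0$ and $0$.

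(3) *A good compromise.* Set $S(g)=b_r/2$ and $S(z_i)=b_i-b_r/2$, and let $\sigma$ be the sum of these $r+1$ numbers. Since $0\le b_i-b_r\le12aA$, the choice $S(g)=b_r$, $S(z_i)=b_i-b_r$ has the smaller sum

$$\sigma_0=b_r+\sum_i(b_i-b_r)\le4a+12A^2=O(n^{-2}).$$

We need all these masses to be positive, so we mix the two choices with weights $1/r$ and $1-1/r$. That is, our final choice is

$$S(g)=b_r\Bigl(1-\frac1{2r}\Bigr),\qquad S(z_i)=b_i-S(g).$$

From now on $\sigma$ denotes the sum of these final masses. It satisfies $\sigma\le\sigma_0+b_r/2=O(n^{-2})$. Complete the definition by

$$S(\theta)=\frac{1-A}{2nZ_0},\qquad S(p)=\frac A{Z_0},\qquad S(u)=\frac A{Z_0}-\sigma.$$

For large $n$ this is a positive distribution on $\Omega$. By part (2), it satisfies $R_1,\dots,R_{m-1}$ exactly. On the three blocks of $R_m$ it has the masses

$$A/Z_0+\sigma-S(g),\qquad 1/Z_0-\sigma,\qquad S(g).$$

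Thus $\delta(R_m,S^m)=2\sigma$. Also $S^m\ge(1-\sigma Z_0)R_m$, so $I(R_m\|S^m)\le-\log(1-\sigma Z_0)$. All three aggregates of $S$ are therefore $O(m^{-2})$.

(4) *The average.* The sum of $w_1,\dots,w_{2n}$ equals 1 at every point of the circle. The remaining $r+1$ weight functions agree with $w_0$ on the circle. Hence, for $j\le2n$,

$$\bar Q_T(H_j\cup\{p\})=\tfrac14+\tfrac12w_0(H_j)+O(1/n).$$

If $j=2n-sn$ with $1/4\le s\le3/4$, summing the geometric series gives

$$w_0(H_j)=2-2^{-s}-2^{s-1}+O(1/n)\ge0.564-O(1/n).$$

So for large $n$, at least $n/2-1$ indices $j$ satisfy $\bar Q_T(H_j\cup\{p\})>0.53$, while $R_j$ assigns this block probability $1/2$. For these indices $\delta(R_j,\bar Q_T^j)>0.06$. This persists for small $\mu>0$, and by (1) all three aggregates of $\bar Q_T$ are at least $cm$.

(5) *Exactness for $\mu>0$.* It remains to adjust $S$ so that it still satisfies the first $m-1$ evidences exactly. The weight of $p$ changes during the rotation, which perturbs these evidences, so we compensate for it by adding states to $\Omega$.

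For each combination of values $(v_1,\dots,v_{m-1})$ of $f_1,\dots,f_{m-1}$, add a state of initial weight $\mu$ with these values and with $f_m=1/(v_1\cdots v_{m-1})$. The product of the factors is still 1, and the computations at $\mu=0$ are unchanged.

Let $R_j^\mu$ be the resulting evidences. For $j<m$ we have $R_j^\mu\to S^j>0$ as $\mu\to0$. Fix $\lambda=m^{-2}$. For small $\mu$, each

$$U_j=\bigl(R_j^\mu-(1-\lambda)S^j\bigr)/\lambda\qquad(j<m)$$

is a positive distribution, and $U_j\to S^j$. Let $U$ be the product of the $U_j$, placed on the added states, and put $S_\mu=(1-\lambda)S+\lambda U$. Then $S_\mu$ satisfies $R_1^\mu,\dots,R_{m-1}^\mu$ exactly.

As $\mu\to0$, the distribution $S_\mu$ tends to a positive distribution that is at least $(1-\lambda)S$. By part (3) and continuity, $\Psi_d(S_\mu)=O(\sigma+\lambda)=O(m^{-2})$ for $d=h,I,\delta$ and small $\mu>0$. □

**Proof of Theorem 4.**

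(1) *The instance.* Let $K$ be large, $t=2^{-K-3}$, and $s_i=2^it$ for $0\le i\le K$. Thus $s_i\le1/8$. Put $\nu_0=1/4$, and $\nu_i=2^{-i}t$ for $1\le i\le K$. The states and the first three factors are given in Table 2. For $j>3$ let $f_j=1$.

Table 2. States for Theorem 4.

| State | $w_0$ | $\log f_1$ | $\log f_2$ | $\log f_3$ |
|---|---|---|---|---|
| $a_i$, $0\le i\le K$ | $\nu_i$ | $s_i$ | $0$ | $-s_i$ |
| $b_i$, $0\le i\le K$ | $\nu_i$ | $0$ | $s_i$ | $-s_i$ |
| $p_i$, $0\le i<K$ | $\mu$ | $s_i$ | $s_i$ | $-s_{i+1}$ |
| $o$ | $1-2\sum\nu_i$ | $0$ | $0$ | $0$ |

The logarithms in each row sum to zero. Call the event $|\log f_j|=s_i$ *level $i$* of evidence $j$. At $\mu=0$ the total weights after steps 1, 2 and 3 are $1+E$, $1+2E$ and $1$, where

$$E=\sum_i\nu_i(e^{s_i}-1)=t/4+O(Kt^2)=t/4+o(t).$$

The evidences give level $i$ the probabilities

$$R_1(i)=\frac{\nu_ie^{s_i}}{1+E},\qquad R_2(i)=\frac{\nu_ie^{s_i}}{1+2E},\qquad R_3(i)=2\nu_i.$$

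For large $K$ we have $1+2E\le1+t\le e^{s_i}$, so $R_1(i),R_2(i)\ge\nu_i$. Hence $D_i=R_1(i)+R_2(i)-R_3(i)$ satisfies

$$0\le D_i\le2\nu_i(e^{s_i}-1)\le3\nu_is_i.$$

In particular $D_0\le3t/4$, and $D_i\le3t^2$ for $i\ge1$.

(2) *A good compromise.* We pass the discrepancy from each level to the next, halving it each time. Put $\varphi_{-1}=0$ and $\varphi_i=(\varphi_{i-1}+D_i)/2$. By induction, and since $t\le2^{-i}/8$,

$$0\le\varphi_i\le\tfrac38\,2^{-i}t+3t^2\le\tfrac34\,2^{-i}t\le\nu_i\qquad(0\le i\le K).$$

For $i<K$ set

$$S(p_i)=\varphi_i,\qquad S(a_i)=R_1(i)-\varphi_i,\qquad S(b_i)=R_2(i)-\varphi_i.$$

Set $S(a_K)=R_1(K)$ and $S(b_K)=R_2(K)$. These masses are nonnegative and sum to at most $1/2+O(t)$. Give the remainder to $o$.

The distribution $S$ satisfies every evidence except the third. At level $i<K$ of the third it has mass

$$R_1(i)+R_2(i)-2\varphi_i+\varphi_{i-1}=R_3(i).$$

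At level $K$ it has the excess $D_K+\varphi_{K-1}=2\varphi_K\le12t^2$, balanced by a deficit at $o$. Therefore $\Psi_\delta(S)\le24t^2$.

(3) *The average.* Level 0 of the third evidence is $\{a_0,b_0\}$, and $R_3(0)=1/2$. Its probabilities under $Q_1$ and $Q_2$ are

$$\frac{e^t+1}{4(1+E)}=\frac12+\frac t8+o(t),\qquad\frac{e^t}{2(1+2E)}=\frac12+\frac t4+o(t).$$

Under $Q_3,\dots,Q_m$ its probability is $1/2$. Hence $\delta(R_3,\bar Q_T^3)\ge 3t/(4m)-o(t)$.

For large $K$ and then small $\mu>0$, we obtain $\Psi_\delta^*\le25t^2$ and $\Psi_\delta(\bar Q_T)\ge t/(2m)$. The second inequality and (7) show that $\Psi_\delta^*>0$. The theorem follows. □

**Proof of Theorem 5.**

Every iterate has the same support as $Q_0$. Consider step $k$, and write $j=j_k$, $R=R_j$ and $q=Q_{k-1}^j$. Sums over $y$ are taken on the support of $q$, which contains the supports of $R$ and $S^j$. Put $v=(R-q)/(R+q)\in[-1,1]$. Then

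$$\sum_y(R+q)v=0,\qquad\sum_y(R+q)v^2\ge h(R,q).$$

Inequality (A-1) with $t=1+v/2$ gives

$$h(R,S^j)\ge\sum_y\frac{Rv}{2+v}-\frac12\sum_yS^jv.$$

Since $R=(R+q)(1+v)/2$, the first sum equals

$$\sum_y(R+q)\left(\frac v4+\frac{v^2}{4(2+v)}\right)\ge\frac1{12}\,h(R,q).$$

For the second sum, $\log z\ge1-1/z$ gives

$$v(y^j)\le\log\frac{R(y^j)+q(y^j)}{2q(y^j)}=\log\frac{Q_k(x)}{Q_{k-1}(x)}$$

whenever $Q_0(x)>0$. Combining these estimates,

$$h(R_j,Q_{k-1}^j)\le12\,h(R_j,S^j)+6\bigl(I(S\|Q_{k-1})-I(S\|Q_k)\bigr).$$

Sum over $k$ and take expectations. Because $j_k$ is uniform and independent of $Q_{k-1}$,

$$\frac1m\sum_{k=1}^n\mathbb E\,\Psi_h(Q_{k-1})\le\frac{12n}m\,\Psi_h(S)+6\,I(S\|Q_0).$$

Convexity of $\Psi_h$ completes the proof. □
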